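\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{Few Convex Pentagons from One Determinant: A Short Proof of the Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Few Convex Pentagons from One Determinant}
\institute{}
\maketitle

\begin{abstract}
Let $\mu_5(n)$ be the least number of convex pentagons spanned by $n$ points in general position in the plane. Subercaseaux, Mackey, Heule and Martins proved that
$\mu_5(n)\le\binom{\lfloor n/2\rfloor}{5}+\binom{\lceil n/2\rceil}{5}$.
We derive their theorem, for every $n$, from one determinant. It shows that the abscissas of a convex quadrilateral on the hyperbola $xy=1$ have a positive product, so those of a convex pentagon have a common sign. The proof needs no case analysis and no estimates.
We also prove a matching lower bound for a restricted class of sets: those that can be reduced to at most eight points by repeatedly deleting two points separated by every line through two other remaining points. We do not reprove the computer-verified lower bounds for arbitrary sets of at most $16$ points.
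\end{abstract}

\section{Introduction}\label{sec:intro}

When a computer search leads to a geometric construction, the first proof often follows the picture that the search produced. Other coordinates for the same configuration can make that picture unnecessary. This article gives an example in which a geometric case analysis reduces to the sign of a product.

\paragraph{\bf The Pentagon Minimization Problem.}
Erd\H{o}s and Szekeres~\cite{ES} showed that, for each $k$, every sufficiently large planar set with no three collinear points contains a convex $k$-gon. Erd\H{o}s and Guy~\cite{EG} later asked how many such polygons are unavoidable. We consider the case $k=5$.

\begin{problem}
Determine $\mu_5(n)$, the least number of convex pentagons spanned by $n$ points in the plane, no three of them collinear.
\end{problem}

Throughout, we write
\[
 b_k(n):=\binom{\lfloor n/2\rfloor}{k}+\binom{\lceil n/2\rceil}{k}.
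\]
The main theorem of Subercaseaux, Mackey, Heule and Martins~\cite[Theorem~1]{SMHM} states that $\mu_5(n)\le b_5(n)$ for all $n$. They conjectured that equality always holds, and verified this for $n\le16$ using MaxSAT solvers and a double-counting argument. The asymptotic form of the upper bound is stated earlier, without proof, by Goaoc et al.~\cite{Goaoc}, who credit \'Abrego with conjecturing that it is sharp.

\paragraph{\bf Earlier Proofs.}
Two constructions appear in~\cite{SMHM}, each with a proof sketch by cases. The \emph{pinwheel} requires $n$ to be divisible by $4$. The \emph{parabolic construction} works for all $n$ and gives the simplest earlier proof that we know. It places the points on two flat arcs that curve away from each other, and its authors relate it to the \emph{double chain} of Garc\'ia, Noy and Tejel~\cite{GNT}. A complete proof along these lines checks that the arcs are flat enough for each to lie on the appropriate side of every secant of the other. This gives general position, and is then used to exclude pentagons split $3+2$ or $4+1$ between the arcs.

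\paragraph{\bf Our contributions and outline.}
After recalling orientations in Section~\ref{sec:background}, we prove $\mu_5(n)\le b_5(n)$ in Section~\ref{sec:construction}. Our points lie on a hyperbola. They again form a double chain, and we claim no novelty for the configuration. The simplification is in the proof: a Vandermonde determinant replaces both the flatness check and the cases. Its only geometric input is the standard fact that the four triangles of a convex quadrilateral have the same orientation.

Section~\ref{sec:peeling} is a supplement and is not needed for the upper bound. It shows, for all $n$ and without computation, that the construction is optimal among \emph{peelable} sets, the restricted class described in the abstract. This does not replace the MaxSAT verification of~\cite{SMHM}, which covers arbitrary sets of at most $16$ points. Section~\ref{sec:conclusion} discusses what remains open.

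\section{Background}\label{sec:background}

A planar set is in \emph{general position} if no three of its points are collinear. A \emph{convex $k$-gon} of such a set is a $k$-element subset in convex position. Any four vertices of a convex pentagon form a convex quadrilateral.

For points $p,q,r$, let
\[
 [p,q,r]:=\det\begin{pmatrix}1&x_p&y_p\\1&x_q&y_q\\1&x_r&y_r\end{pmatrix},
\]
which is twice the signed area of the triangle $pqr$. It is zero exactly when the points are collinear, and positive exactly when they are in counterclockwise order. In particular, if $p,q,r,s$ are the vertices of a convex quadrilateral in counterclockwise order, then $[p,q,r]$, $[p,q,s]$, $[p,r,s]$ and $[q,r,s]$ are all positive.

\section{The Hyperbolic Construction}\label{sec:construction}

For $t\ne0$, let $h_t:=(t,1/t)$, and consider the $n$-point set
\[
 H_n:=\{\,h_t \mid t\in\mathbb{Z},\ t\neq0,\ -\lfloor n/2\rfloor\le t\le\lceil n/2\rceil\,\}.
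\]

\begin{proposition}\label{prop:hyperbola}
The set $H_n$ is in general position, and the five abscissas of any of its convex pentagons have the same sign.
\end{proposition}

\begin{proof}
Multiplying each row $(1,t,1/t)$ by $t$ gives a Vandermonde matrix with its three columns shifted cyclically. Hence
\begin{equation}\label{eq:det}
 [h_a,h_b,h_c]=\frac{(b-a)(c-a)(c-b)}{abc}.
\end{equation}
This is nonzero for distinct $a,b,c$, which proves general position. For a convex quadrilateral $h_a,h_b,h_c,h_d$, listed counterclockwise, it gives
\[
 0<[h_a,h_b,h_c]\,[h_a,h_b,h_d]\,[h_a,h_c,h_d]\,[h_b,h_c,h_d]
  =\frac{\Delta^2}{(abcd)^3},
\]
where $\Delta$ is the product of the six pairwise differences of $a,b,c,d$. Thus $abcd>0$. In a convex pentagon, therefore, any four abscissas have a positive product, so each abscissa has the same sign as the product of all five.\qed
\end{proof}

Exactly $b_5(n)$ five-element subsets of $H_n$ have abscissas of a single sign. We have thus proved the theorem of~\cite{SMHM} in full.

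\begin{theorem}[Subercaseaux, Mackey, Heule and Martins]\label{thm:upper}
For every positive integer $n$,
\[
 \mu_5(n)\le\binom{\lfloor n/2\rfloor}{5}+\binom{\lceil n/2\rceil}{5}.
\]
\end{theorem}

Each branch of the hyperbola is a strictly convex curve, so all these subsets are convex pentagons, and $H_n$ has exactly $b_5(n)$ of them.

\section{Optimality Among Peelable Sets}\label{sec:peeling}

Let $S$ be in general position. We call two points $u,v\in S$ \emph{opposite} if every line through two points of $S\setminus\{u,v\}$ separates $u$ from $v$. We call $S$ \emph{peelable} if $|S|\le8$, or if $S$ has an opposite pair whose deletion leaves a peelable set. Any set can be extended by an opposite pair, by placing two points far away in opposite generic directions. On the other hand, nine or more points in convex position are not peelable.

\begin{theorem}\label{thm:peelable}
For every $n$, the minimum number of convex pentagons in a peelable set of $n$ points is $b_5(n)$.
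\end{theorem}

The proof follows Pascal's rule, which for $n\ge2$ and $k\ge1$ gives
\begin{equation}\label{eq:pascal}
 b_k(n)=b_k(n-2)+b_{k-1}(n-2).
\end{equation}
We will show that deleting an opposite pair destroys at least $b_4(n-2)$ pentagons. For this we need two lemmas about signs.

\begin{lemma}\label{lem:signs}
Let $p_1,\dots,p_L,q_1,\dots,q_R\in\{-1,1\}$ and $M=\min(L,R)$. There are $g_1,\dots,g_M\in\{-1,1\}$ such that
\[
 \sum_{s=1}^{M}\Bigl(\#\{i>s\mid p_i\ne g_s\}+\#\{j>s\mid q_j\ne g_s\}\Bigr)
 \le\#\{(i,j)\mid p_i\ne q_j\}.
\]
\end{lemma}

\begin{proof}
Put $x=\sum_i p_i$, $y=\sum_j q_j$ and $d_s=\sum_{i>s}p_i+\sum_{j>s}q_j$, and choose $g_s$ so that $g_sd_s=|d_s|$. The $s$-th summand on the left is then $(L+R-2s-|d_s|)/2$, and the right side is $(LR-xy)/2$. Since $\sum_{s=1}^M(L+R-2s)=LR-M$, the claim is equivalent to
\[
 xy\le M+\sum_{s=1}^M|d_s|.
\]
This is clear if $xy\le0$. Otherwise $x$ and $y$ have the same sign, so $|d_s|\ge|x|+|y|-2s$. With $m=\min(|x|,|y|)\le M$, we obtain
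\[
 \sum_{s=1}^M|d_s|\ge\sum_{s=1}^m(|x|+|y|-2s)=xy-m\ge xy-M,
\]
as required.\qed
\end{proof}

Suppose that $f$ assigns a sign $\pm1$ to every $(k-1)$-subset of a linearly ordered set. We call a $k$-subset $K$ \emph{monochromatic} for $f$ if
\[
 f(K\setminus\{\min K\})=f(K\setminus\{\max K\}).
\]

\begin{lemma}\label{lem:paths}
Let $k\ge2$. Every assignment of signs to the $(k-1)$-subsets of $\{1,\dots,n\}$ has at least $b_k(n)$ monochromatic $k$-subsets.
\end{lemma}

For $k=3$ and even $n$, this follows from Goodman's bound on monochromatic triangles~\cite{Goodman}. For $k=3$ and signs given by the inversions of a permutation, it is Myers's bound on monotone subsequences of length three~\cite{Myers}. We do not know an earlier source for the general statement.

\begin{proof}
We use induction on $k$. For $k=2$, if $r$ elements are positive, the count is $\binom r2+\binom{n-r}2\ge b_2(n)$.

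Let $k\ge3$, and let $f$ be the assignment. To each $(k-2)$-subset $C$ associate the two sequences
\begin{align*}
 p_i&=f(C\cup\{i\}), & 1\le i&\le L:=\min C-1,\\
 q_j&=-f(C\cup\{n+1-j\}), & 1\le j&\le R:=n-\max C.
\end{align*}
The pairs $(i,j)$ with $p_i\ne q_j$ correspond to the monochromatic $k$-subsets whose $k-2$ middle elements form $C$. Let $g_s(C)$ be the signs provided by Lemma~\ref{lem:signs}. Call a term of either sequence an \emph{$s$-error} if its index exceeds $s$ and its value differs from $g_s(C)$. Summing Lemma~\ref{lem:signs} over $C$ shows that the number of monochromatic $k$-subsets is at least $\sum_s E_s$, where $E_s$ is the total number of $s$-errors.

Fix $s$ with $1\le s\le\lfloor n/2\rfloor$. The sign $g_s(C)$ is defined exactly when $C$ lies in $I_s:=\{s+1,\dots,n-s\}$. By induction, at least $b_{k-1}(n-2s)$ subsets $T\subseteq I_s$ of size $k-1$ are monochromatic for $g_s$. Each such $T$ supplies the term $p_i=f(T)$ for $C=T\setminus\{\min T\}$, and the term $q_j=-f(T)$ for $C=T\setminus\{\max T\}$. Both indices exceed $s$. The two terms have different signs, while $g_s$ takes the same value on the two sets $C$, so one of the terms is an $s$-error. Different sets $T$ supply different terms. Therefore
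\[
 \sum_s E_s\ge\sum_{s=1}^{\lfloor n/2\rfloor}b_{k-1}(n-2s)=b_k(n),
\]
by~\eqref{eq:pascal} and $b_k(0)=b_k(1)=0$.\qed
\end{proof}

We now return to geometry. Ordering a set around an exterior point, and using that point to close convex chains into polygons, is a familiar device in Erd\H{o}s--Szekeres problems; compare T\'oth and Valtr~\cite{TV}. An opposite pair lets us close chains of both orientations.

\begin{proposition}\label{prop:opposite}
Let $S$ be a set of $n$ points in general position with an opposite pair $u,v$. At least $b_4(n-2)$ convex pentagons of $S$ contain $u$ or $v$.
\end{proposition}

\begin{proof}
For distinct $a,b\in S\setminus\{u,v\}$, write $a\prec b$ if $[u,a,b]>0$, or equivalently if $[v,a,b]<0$. Exactly one of $a\prec b$ and $b\prec a$ holds. If $a\prec b\prec c\prec a$, then the area identity
\[
 [a,b,c]=[z,a,b]+[z,b,c]+[z,c,a]
\]
would give $[a,b,c]>0$ for $z=u$ and $[a,b,c]<0$ for $z=v$. Thus $\prec$ is a linear order.

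Give each triple $a\prec b\prec c$ the sign of $[a,b,c]$. By Lemma~\ref{lem:paths}, there are at least $b_4(n-2)$ quadruples $a\prec b\prec c\prec d$ for which $[a,b,c]$ and $[b,c,d]$ have the same sign. Suppose that this sign is positive. The rays from $u$ to $a,b,c,d$ occur counterclockwise within an angle smaller than $\pi$, so the polygon $uabcd$ is simple. Its five turns
\[
 [u,a,b],\quad[a,b,c],\quad[b,c,d],\quad[c,d,u],\quad[d,u,a]
\]
are positive, so it is convex. If the sign is negative, the mirror image of this argument shows that $vabcd$ is convex. Different quadruples give different pentagons.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:peelable}]
For $n\le8$ we have $b_5(n)=0$. The lower bound for larger $n$ follows by induction from Proposition~\ref{prop:opposite} and~\eqref{eq:pascal}.

It remains to show that $H_n$ is peelable. Let $n\ge9$, and let $t$ be its smallest or largest abscissa. For abscissas $a\ne b$ strictly between these extremes, \eqref{eq:det} gives
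\[
 [h_t,h_a,h_b]=\frac{(a-t)(b-t)}{t}\cdot\frac{b-a}{ab}.
\]
The first factor has the sign of $t$. Hence the leftmost and rightmost points of $H_n$ are opposite, and deleting them leaves $H_{n-2}$.\qed
\end{proof}

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

The upper bound $\mu_5(n)\le b_5(n)$ follows from the single identity~\eqref{eq:det}, and no peelable set improves on it. The conjecture of~\cite{SMHM} that no set at all does so remains open. By Proposition~\ref{prop:opposite} and~\eqref{eq:pascal}, a counterexample with the fewest points would have no opposite pair.

\paragraph{\bf On the Constant $c_5$.}
Theorem~\ref{thm:upper} recovers the bound $c_5\le1/16$ on the limiting density $c_5:=\lim_{n\to\infty}\mu_5(n)/\binom n5$. Using flag algebras, Goaoc et al.~\cite{Goaoc} proved $c_5\ge0.0608516$, and Choi et al.~\cite{Choi} improved this to $c_5\ge0.062249116$. Mackey and Subercaseaux~\cite{MS} obtained $c_5\ge(5\sqrt5-11)/4$ without computation. Theorem~\ref{thm:peelable} concerns only peelable sets and does not improve these bounds.

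\paragraph{\bf Open Problems.}
Two questions arise from Section~\ref{sec:peeling}.
\begin{enumerate}
\item Is $\mu_5(n)$ attained, for every $n\ge9$, by a set with an opposite pair? By the results above, this is equivalent to the conjecture of~\cite{SMHM}.
\item Lemma~\ref{lem:paths} holds for arbitrary signs, and for $k=5$ its bound is the conjectured value of $\mu_5(n)$. Can its proof be adapted to count convex pentagons in arbitrary sets, even just for $n\le16$?
\end{enumerate}

\end{document}
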